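# Coordinate-Free Variance Reduction for Policy Gradients via Least Favorable Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the action-sampling distribution can reduce the variance of a policy gradient estimator. The known optimal choices minimize the trace of the covariance, and a preconditioner can turn that gain into a loss. We ask how much reduction one behavior policy can deliver *in all coordinates at once*. For softmax policies with free logits we give a closed form: the gain at a state is zero unless one action carries more than half of the mass $\pi/|Q|$. We then treat post-training in a random $d$-dimensional subspace, for every MDP, policy network and critic. For behaviors chosen before the subspace is drawn, the optimal gain is asymptotically the smallest trace gain over all reparametrizations $R$ with $\|R-I\|_F^2\le d$. Seeing the subspace can lower the optimal second-moment ratio by at most a universal factor $c_\star\approx0.70$, and this constant is sharp. The error terms do not depend on the size of the network or on any condition number.

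## 1 Introduction

A policy gradient (PG) estimator need not draw its actions from the actor. Huang et al. [2026] keep the states on-policy and optimize only the action proposal. Their method, action-level behavior policy optimization (AL-BPO), samples from $\mu^\star\propto\pi\,|Q|\,\|\nabla\log\pi\|$. It strictly improves on on-policy sampling whenever $|Q|\,\|\nabla\log\pi\|$ depends on the action.

That comparison is made in one norm, and the optimizer may depend on another. Let $M$ be the second-moment matrix of the estimator. AL-BPO minimizes $\operatorname{tr}M$, whereas a step preconditioned by $R$ has second moment $\operatorname{tr}(RMR^\top)$. Even without preconditioning, the limiting objective gap of averaged SGD at a maximum with Hessian $-H$ is governed by $\operatorname{tr}(H^{-1}M)$ [Polyak and Juditsky, 1992].

The difference already appears for a uniform softmax over three actions with $Q=(1,1,4)$. AL-BPO lowers $\operatorname{tr}M$ by a third, but it doubles the variance of the component that compares the first two actions.

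In this paper we therefore ask: *when is on-policy sampling suboptimal in every coordinate system simultaneously, and by how much?* The answer depends on the number of trained parameters. We determine this dependence for random-subspace training, a standard form of parameter-efficient adaptation [Li et al., 2018, Aghajanyan et al., 2021].

**Contributions** We begin with fully trainable logits, and then solve the random-subspace problem under two information structures.

**(1) Closed form for softmax policies.** We compute the best coordinate-free gain and a behavior that attains it (Proposition 2). In the example above, every departure from on-policy sampling increases the variance in some direction.

**(2) An exact law for $d$ trainable parameters.** The worst preconditioner on a random $d$-dimensional subspace acts like the worst reparametrization of the full model within squared Frobenius distance $d$ of the identity (Theorem 3). This gives the whole gain curve and the dimension at which the gain vanishes (Corollary 4).

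**(3) The sharp value of seeing the subspace.** Tailoring the behavior to the subspace changes this law by at most an explicit constant, which is best possible (Theorem 5 and Proposition 6). Asymptotically it does not help at all if the worst reparametrization has operator norm $o(\sqrt d)$.

Section 2 fixes the model. Sections 3–5 state the results, Section 6 gives examples, and Section 7 lists limitations. Related work is in Appendix A and proofs are in Appendix B.

## 2 Model Setup

Fix a discounted MDP with general state and action spaces and an actor $\pi=\pi_{\theta_0}$, where $\theta_0\in\mathbb R^D$. Draw $s$ from the discounted visitation distribution and $a\sim\pi(\cdot\mid s)$, and set

$$z=z(s,a):=\frac{1}{1-\gamma}\,Q(s,a)\,\nabla_\theta\log\pi_{\theta_0}(a\mid s).$$

The critic $Q$ may be exact, approximate, or an advantage. We write $\mathbb E$ for expectation over $(s,a)$, and $\mathbf E,\mathbf P$ for auxiliary Gaussian randomness.

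**Behavior policies** A behavior $\mu$ is described by its ratio $w=\mu/\pi\ge0$. We require that $\mathbb E[w\mid s]=1$, that $w>0$ wherever $z\ne0$, and that

$$M(\mu):=\mathbb E[zz^\top/w]$$

is finite, with $0/0:=0$. Under $\mu$, the estimator $z/w$ has mean $\mathbb Ez$ and second-moment matrix $M(\mu)$. For a function $f(s,a)$ that vanishes where $z$ does, define

$$N_\mu(f):=\big(\mathbb E[f^2/w]\big)^{1/2},\qquad N_\star(f):=\Big(\mathbb E\big[\mathbb E[\,|f|\mid s]^2\big]\Big)^{1/2}.$$

Both are seminorms that increase with $|f|$, and $N_\star\le N_\mu$ by Cauchy–Schwarz.

For a matrix $R$ with $D$ columns, AL-BPO in the coordinates $Rz$ is $\mu_R\propto\pi\|Rz\|$. Mixing it with a vanishing fraction of $\pi$ gives $\inf_\mu N_\mu(\|Rz\|)=N_\star(\|Rz\|)$. The best second-moment ratio in these coordinates is therefore

$$\rho(R):=\frac{N_\star(\|Rz\|)^2}{N_\pi(\|Rz\|)^2}\le1 .$$

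Suprema over $R$ always exclude matrices for which the denominator is zero.

**Invariant ratio** The coordinate-free performance of $\mu$ is

$$\Lambda(\mu):=\min\{\lambda: M(\mu)\preceq\lambda M(\pi)\}=\sup_R\frac{N_\mu(\|Rz\|)^2}{N_\pi(\|Rz\|)^2},\qquad \Lambda^\star:=\inf_\mu\Lambda(\mu).$$

The mean does not depend on $\mu$. Hence $\Lambda(\mu)\le1$ holds exactly when $\mu$ increases the variance in no direction.

**Adapter model** Let $X\in\mathbb R^{d\times D}$ have independent $\mathcal N(0,1)$ entries. A random adapter trains $\vartheta\in\mathbb R^d$ in $\theta=\theta_0+X^\top\vartheta$. At $\vartheta=0$, this replaces $z$ by $Xz$. We denote the resulting ratios by $\Lambda_X(\mu)$ and $\Lambda_X^\star$. A behavior is *oblivious* if it does not depend on $X$. The infimum defining $\Lambda_X^\star$ is taken after $X$ is drawn.

**Assumptions** We assume only that $M(\pi)$ is finite and positive definite. If $z\not\equiv0$, definiteness costs no generality: replace $\mathbb R^D$ by the range of $M(\pi)$, on which $X$ is again a standard Gaussian matrix.

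## 3 Invariant Variance Reduction via Least Favorable Metrics

**Duality** A standard minimax argument reduces the problem to finding the coordinates in which AL-BPO gains least.

**Lemma 1** (Least favorable metric)**.** *For every nonempty compact convex set $\mathcal B$ of nonzero positive semidefinite matrices,*

$$\inf_\mu\max_{B\in\mathcal B}\frac{\operatorname{tr}BM(\mu)}{\operatorname{tr}BM(\pi)}=\max_{B\in\mathcal B}\rho(B^{1/2}).$$

*If a maximizer $B$ on the right is invertible, then $\mu_{B^{1/2}}$ attains the infimum. Taking all matrices of unit trace gives $\Lambda^\star=\max_R\rho(R)$.*

**Free logits** Consider a softmax policy with finitely many states, all of positive probability, and finitely many actions. Its logits are *free* if their Jacobian at $\theta_0$ maps onto $\mathbb R^{\mathcal S\times\mathcal A}$. This covers tabular policies and networks with a nonsingular tangent kernel. Write $M_s(\mu):=\mathbb E[zz^\top/w\mid s]$.

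**Proposition 2** (Softmax policies)**.** *Suppose that the logits are free and $Q$ has no zeros. Let*

$$\Delta_s:=\frac{\Big(2\max_a\frac{\pi(a\mid s)}{|Q(s,a)|}-\sum_a\frac{\pi(a\mid s)}{|Q(s,a)|}\Big)_+^2}{\sum_a\pi(a\mid s)/Q(s,a)^2}.$$

*One behavior satisfies $M_s(\mu)\preceq(1-\Delta_s)M_s(\pi)$ at every state, and none of these factors can be improved. Hence $\Lambda^\star=1-\min_s\Delta_s$. Moreover, $M(\mu)\preceq M(\pi)$ forces $\mu(\cdot\mid s)=\pi(\cdot\mid s)$ whenever $\Delta_s=0$.*

If $|Q(s,\cdot)|$ is constant, then $\Delta_s=(2\max_a\pi(a\mid s)-1)_+^2$. When $\Delta_s>0$, the optimal behavior takes mass from the dominant action. Among the others, it gives the largest relative increase to those with *small* $|Q|$, unlike AL-BPO.

## 4 An Exact Law under Oblivious Behavior

With fewer trainable parameters there are fewer directions to protect. To measure this effect, define the deterministic profiles

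$$\varphi_\mu(t):=\sup_{\|R-I\|_F^2\le t}\frac{N_\mu(\|Rz\|)^2}{N_\pi(\|Rz\|)^2},\qquad \varphi(t):=\sup_{\|R-I\|_F^2\le t}\rho(R),$$

where $R\in\mathbb R^{D\times D}$. The profile $\varphi$ is continuous and nondecreasing. It starts at the AL-BPO ratio $\rho(I)$ and equals $\Lambda^\star$ for $t\ge D-1$.

**Theorem 3** (Exact law)**.** *For every $\varepsilon\in(0,1/2)$ there is $d_0$, depending only on $\varepsilon$, with the following property. For every $d\ge d_0$, every instance, and every oblivious behavior $\mu$, with probability at least $1-\varepsilon$,*

$$(1-\varepsilon)\,\varphi_\mu\big((1-\varepsilon)d\big)\;\le\;\Lambda_X(\mu)\;\le\;\varphi_\mu\big((1+\varepsilon)d\big). \tag{1}$$

*Moreover, $\inf_\mu\varphi_\mu(t)=\varphi(t)$ for all $t\ge0$.*

Thus the best oblivious ratio is $\varphi(d)$, up to factors $1\pm\varepsilon$ in the value and in $d$. If the maximizer $R$ of the profile is invertible, Lemma 1 identifies the optimal behavior. It is AL-BPO with score norm $\|R\nabla\log\pi\|$.

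Since $\rho(R)=1$ exactly when $\|Rz\|$ is almost surely a function of the state, the next statement follows at once.

**Corollary 4** (Critical dimension)**.** *Let $d_c$ be the least value of $\|R-I\|_F^2$ over nonzero $R$ for which $\|Rz(s,a)\|$ is almost surely a function of $s$, with $d_c=\infty$ if there is none. Let $d\ge d_0$.*

- *If $(1+\varepsilon)d<d_c$, some oblivious behavior has $\Lambda_X(\mu)<1$ with probability at least $1-\varepsilon$.*
- *If $(1-\varepsilon)d\ge d_c$, each oblivious behavior has $\Lambda_X(\mu)\ge1-\varepsilon$ with probability at least $1-\varepsilon$.*

**Why a Frobenius ball?** A Gaussian sketch preserves the Euclidean norm of a typical vector. The lower bound in (1) comes from showing that it also carries other norms. For any $R$ with $\|R-I\|_F^2\le(1-\varepsilon)d$, we construct $T$ such that $\|TXz\|$ imitates $\|Rz\|$. The upper bound shows that a larger ball is impossible.

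**When is AL-BPO already coordinate-free?** Let $r$ be the smaller of the effective ranks $\operatorname{tr}M/\|M\|_{\rm op}$ of $M(\pi)$ and $M(\mu^\star)$. On the ball, $|N_\mu(\|Rz\|)-N_\mu(\|z\|)|\le(t\|M(\mu)\|_{\rm op})^{1/2}$. Hence, for $t<r$,

$$\rho(I)\le\varphi(t)\le\varphi_{\mu^\star}(t)\le\rho(I)\bigg(\frac{1+\sqrt{t/r}}{1-\sqrt{t/r}}\bigg)^2 .$$

When $1\ll d\ll r$, unmodified AL-BPO delivers essentially its full gain in every direction of the adapter.

## 5 Sharp Bounds with Adapter-Aware Behavior

A learner knows its adapter and may choose $\mu$ accordingly. The set of behaviors can be infinite-dimensional, so Theorem 3 does not extend by a union bound. In fact its lower bound fails for such behaviors, but only by a universal constant. For $g\sim\mathcal N(0,1)$ and $\alpha,u\in[0,1]$, define

$$F(\alpha,u):=\mathbf E\sqrt{\alpha\big(\sqrt u+\sqrt{1-u}\,g\big)^2+(1-\alpha)(1-u)},\qquad c_\star:=\max_\alpha\min_uF(\alpha,u)^2 .$$

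Jensen's inequality gives $F(1/2,u)^2\ge1/2$ and $F(\alpha,1/2)<1$. Hence $1/2\le c_\star<1$. Numerical integration gives $c_\star\approx0.70$; the proofs do not use this value.

**Theorem 5** (Adapter-aware behavior)**.** *For every $\varepsilon\in(0,1/2)$ there is $d_0(\varepsilon)$ such that, for every $d\ge d_0$ and every instance, with probability at least $1-\varepsilon$,*

$$(c_\star-\varepsilon)\,\varphi\big((1-\varepsilon)d\big)\;\le\;\Lambda_X^\star\;\le\;\varphi\big((1+\varepsilon)d\big). \tag{2}$$

*Also, for each nonzero $R$ with $\|R-I\|_F^2\le(1-\varepsilon)d$, with probability at least $1-\varepsilon$,*

$$\Lambda_X^\star\ge\Big(1-\varepsilon-\frac{2\|R\|_{\rm op}^2}{\varepsilon d}\Big)\rho(R). \tag{3}$$

By (3), seeing the adapter helps only when the least favorable metric spends a constant fraction of its Frobenius budget on a single direction. In that case the full factor $c_\star$ can be realized.

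**Proposition 6** (Sharpness)**.** *There are bandit instances, one for each $d$, such that for every fixed $\varepsilon\in(0,1/2)$, with probability tending to one,*

$$\Lambda_X^\star\le\frac{c_\star+o(1)}{1-\varepsilon}\,\varphi\big((1-\varepsilon)d\big).$$

## 6 Examples

### 6.1 Many states

Suppose that $n$ equally likely states pose the same local problem in separate parameter blocks. That is, $z(s,a)=e_s\otimes z_0(a)$ and the action distribution is the same at each state. Let $\varphi_0$ be the profile of $z_0$.

**Corollary 7** (Exact limit)**.** *If $n\to\infty$ and $d/n\to t\in(0,\infty)$, then $\Lambda_X^\star\to\varphi_0(t)$ in probability.*

In particular, the constant in the upper bound of (2) is also sharp.

For a worked case, take a uniform tabular softmax over three actions. Suppose that the numbers $\ell_a=1/|Q_a|$ are the sides of a triangle of area $A$. The scores $v_a$ lie in a plane, sum to zero, and satisfy $\sum_av_av_a^\top=I_2$. They are the edges of a triangle of area $1/(2\sqrt3)$.

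Up to scale, $\rho(R)=1$ means $\|Rv_a\|=\ell_a$. For $R\succeq0$, this gives $\|R\|_F^2=\sum_a\ell_a^2$ and $\det R=2\sqrt3A$. Since $\min_c\|cR-I\|_F^2=1-2\det R/\|R\|_F^2$, the limiting gain is positive exactly when

$$t<1-\frac{4\sqrt3\,A}{\ell_1^2+\ell_2^2+\ell_3^2}.$$

For $Q=(1,1,4)$, the coordinate-free saving starts at one third. It reaches zero at $1-\sqrt{189}/33\approx0.58$ trainable parameters per state.

### 6.2 Gaussian policies

For a Gaussian policy with scalar actions and fixed variance, the scores at each state are collinear. AL-BPO is then optimal in all coordinates. This covers the synthetic experiments of Huang et al. [2026].

A gain can also persist for vector actions. Let $x\sim\mathcal N(0,I)$ be the centered action, let $|Q|=x_1^4$, and take $w=x_1^4/3$. In the coordinates of the mean, up to a common factor,

$$M_s(\pi)=105\operatorname{diag}(9,1,\dots,1),\qquad M_s(\mu)=9\operatorname{diag}(5,1,\dots,1).$$

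Thus $\Lambda_X(\mu)\le3/35$ for every network and every adapter, and $d_c=\infty$.

## 7 Limitations and open questions

The random-subspace results concern a fixed actor independent of $X$, such as the actor at initialization. Later iterates depend on $X$ and are not covered. We compare second moments under oracle access to $z$ and do not account for the cost of learning the behavior. The threshold $d_0(\varepsilon)$ is not made explicit. It remains open to find the corresponding law for structured adapters such as LoRA.

## A Related Work

Four lines of work bear on our question.

**Behavior-policy optimization** Papini et al. [2024] optimize trajectory proposals, Huang et al. [2026] action proposals, and Wang et al. [2026] state proposals. Each minimizes a trace in fixed coordinates. The action-level optimum is the endpoint $\varphi(0)$ of our profile.

**Optimal design** Lemma 1 is a duality of the kind used for E-optimal designs [Pukelsheim, 1993]. Imberg et al. [2023] note that a design best in the matrix order generally does not exist, and they develop invariant scalar criteria. Beh and Morio [2026] compare losses for estimating several expectations. We quantify matrix-order improvement over a given default, as a function of the trained dimension.

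**Ellipsoid fitting** For one state, $\rho(R)=1$ says that the support of $z$ lies on a centered ellipsoid. The condition $\Delta_s=0$ corresponds to the known balance criterion for fitting $k+1$ points in $\mathbb R^k$; see Saunderson et al. [2012]. Sharp thresholds for exact fitting of independent random points were proved by Misiakiewicz and Wen [2026], de la Cerda et al. [2026], and Koehler and Sohn [2026]. Maillard and Kunisky [2023] give predictions for points with fluctuating norms. Our theorems concern an optimal value for the projection of an arbitrary distribution, and make no claim about exact fitting.

**Random projections** Our upper bound combines Gordon's comparison with the inequality of Gelbrich [1990]. It is close to the Wasserstein outer bound of Montanari and Zhou [2022], who also show that their Wasserstein ball is not entirely attainable by one-dimensional projections. Lemma 9 uses the classical leave-one-out resolvent method. Related results on spectral edges and sketched inverses, for proportional dimensions, appear in Bai and Silverstein [1998] and LeJeune et al. [2024]. To our knowledge, the new ingredients are the realization of every metric in the ball, uniformly in $D$ and including singular values of order $\sqrt d$, and the sharp constant $c_\star$.

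## B Proofs

### B.1 Standard tools and the profile

We use four standard results. Here $g$ denotes a standard Gaussian vector.

- **(T1) Minimax** [Fan, 1953]. Let $f(x,y)$ be real-valued and convex in $x$ on a convex set. Let it be concave and continuous in $y$ on a compact convex set. Then $\inf_x\max_yf=\max_y\inf_xf$.
- **(T2) Comparison** [Gordon, 1985]. Let $Y,Z$ be finite centered Gaussian arrays with $\mathbf EY_{ij}Y_{kl}\ge\mathbf EZ_{ij}Z_{kl}$, and with equality when $i=k$. For any constants $c_{ij}$, the variable $\min_i\max_j(Y_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(Z_{ij}-c_{ij})$.
- **(T3) Gaussian concentration.** If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(g)\le L^2$ and $\mathbf P(f(g)\le\mathbf Ef(g)-x)\le e^{-x^2/(2L^2)}$ for $x\ge0$.
- **(T4) Hanson–Wright** [Rudelson and Vershynin, 2013]. For $x>0$, $\mathbf P(|g^\top Ag-\operatorname{tr}A|>x)\le2\exp(-c\min\{x^2/\|A\|_F^2,\;x/\|A\|_{\rm op}\})$.

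Since $\operatorname{tr}R\le\operatorname{tr}(R^\top R)^{1/2}$, replacing $R$ by $(R^\top R)^{1/2}$ does not increase $\|R-I\|_F$. It leaves $\|Rz\|$ and $\|R\|_{\rm op}$ unchanged. Thus the profiles optimize $B=R^\top R$ over

$$\mathcal B_t:=\{B\succeq0:\operatorname{tr}B-2\operatorname{tr}B^{1/2}+D\le t\}.$$

This set is compact, and it is convex because $\operatorname{tr}B^{1/2}$ is concave. It excludes $0$ when $t<D$. Hence the profiles are attained and continuous on $[0,D)$. For nonzero $R\succeq0$,

$$\min_{c>0}\|cR-I\|_F^2=D-(\operatorname{tr}R)^2/\|R\|_F^2\le D-1 .$$

So both profiles are constant on $[D-1,\infty)$, where they equal the suprema over all $R$.

### B.2 Proofs for Section 3

*Proof of Lemma 1.* The inequality "$\ge$" follows from $N_\mu\ge N_\star$. Let $\lambda$ exceed the right side. The function $\operatorname{tr}B(M(\mu)-\lambda M(\pi))$ is convex in $w$ and linear in $B$. By (T1),

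$$\inf_\mu\max_{B\in\mathcal B}\operatorname{tr}B\big(M(\mu)-\lambda M(\pi)\big)=\max_{B\in\mathcal B}\big(\rho(B^{1/2})-\lambda\big)\operatorname{tr}BM(\pi)<0 .$$

This proves "$\le$".

Now let $B\succ0$ be a maximizer with value $\lambda$, and put $\mu=\mu_{B^{1/2}}$. The function $B'\mapsto N_\star(\|B'^{1/2}z\|)^2-\lambda\operatorname{tr}B'M(\pi)$ is maximized over $\mathcal B$ at $B$. By dominated convergence, its gradient there is $E=M(\mu)-\lambda M(\pi)$. Also $\operatorname{tr}BE=0$. First-order optimality gives $\operatorname{tr}B'E\le0$ for all $B'\in\mathcal B$. □

*Proof of Proposition 2.* The transposed Jacobian is injective, so matrix inequalities can be checked in logit coordinates. There, $M(\mu)$ is block diagonal over states. Fix a state and let $\mathbb E$ average over its actions. Then $M_s(\mu)\preceq\lambda M_s(\pi)$ is equivalent to

$$\mathbb E[Q^2f^2/w]\le\lambda\,\mathbb E[Q^2f^2]\quad\text{for all }f\text{ with }\mathbb Ef=0. \tag{4}$$

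**Step 1 (no dominant action).** If $\Delta_s=0$, no number $\pi_a/|Q_a|$ exceeds the sum of the others. These numbers are therefore the side lengths of a closed, possibly degenerate, planar polygon. So there are unit vectors $v_a\in\mathbb R^2$ with $\sum_a\pi_av_a/|Q_a|=0$. Apply (4) to the two coordinates of $v_a/|Q_a|$ and add, to obtain $\mathbb E[1/w]\le\lambda$. By Jensen's inequality $\lambda\ge1$, and $\lambda=1$ forces $w\equiv1$.

**Step 2 (a dominant action).** Suppose $\Delta_s>0$, and let $j$ maximize $\pi_a/|Q_a|$. Set $y_j=1/|Q_j|$ and $y_a=-1/|Q_a|$ for $a\ne j$. Put $\beta=\mathbb Ey/\mathbb Ey^2>0$ and $x=1-\beta y$. Then

$$\mathbb E[xy]=0,\qquad \mathbb Ex=\mathbb Ex^2=1-\Delta_s .$$

We have $x_a>1$ for $a\neq j$, so $\mathbb E[xy]=0$ gives $x_j>0$. Taking $f=xy$ in (4) and using Cauchy–Schwarz yields $\lambda\ge(\mathbb Ex)^2/\mathbb Ex^2=1-\Delta_s$.

Conversely, take $w=x/(1-\Delta_s)$. Since $Q^2(1/x-1)=\beta/(xy)$, inequality (4) with $\lambda=1-\Delta_s$ says that $\mathbb E[f^2/(xy)]\le0$. This follows from

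$$(\pi_jf_j)^2=\Big(\sum_{a\ne j}\pi_af_a\Big)^2\le\Big(\sum_{a\ne j}\pi_ax_a|y_a|\Big)\sum_{a\ne j}\frac{\pi_af_a^2}{x_a|y_a|}=\pi_jx_jy_j\sum_{a\ne j}\frac{\pi_af_a^2}{x_a|y_a|}.\qquad\square$$

### B.3 Upper bounds

**Lemma 8** (Escape)**.** *Let $X$ be a standard Gaussian $d\times n$ matrix and let $\mathcal C\subset\mathbb R^n$. If $\mathbf E\operatorname{dist}(g,\mathcal C)^2\ge t\ge d+1$, then*

$$\mathbf P\big(X^\top u\in\mathcal C\text{ for some unit }u\big)\le2\exp\big(-(\sqrt{t-1}-\sqrt d)^2/4\big).$$

*Proof.* Assume that $\mathcal C$ is nonempty. Use indices $i=(u,v)\in S^{d-1}\times\mathcal C$ and $j=y\in S^{n-1}$. With independent standard Gaussians $g_0,g,g'$, set

$$Y=u^\top Xy+g_0,\qquad Z=g^\top y+g'^\top u,\qquad c_{ij}=v^\top y.$$

The covariance difference is $(1-u^\top\tilde u)(1-y^\top\tilde y)\ge0$, and it vanishes for $u=\tilde u$. By (T2) and approximation by finite sets, $\inf_u\operatorname{dist}(X^\top u,\mathcal C)+g_0$ stochastically dominates $\operatorname{dist}(g,\mathcal C)-\|g'\|$.

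Since $g_0<0$ with probability $1/2$, the probability in the lemma is at most $2\mathbf P(\operatorname{dist}(g,\mathcal C)-\|g'\|<0)$. This last variable is $\sqrt2$-Lipschitz. Its mean is at least $\sqrt{t-1}-\sqrt d$, by the variance bound in (T3). The tail bound in (T3) finishes the proof. □

*Proof of the upper bounds in Theorems 3 and 5.* Let $t=(1+\varepsilon)d$ and $\lambda=\varphi_\mu(t)$, and set

$$\mathcal C=\{v:v^\top M(\mu)v>\lambda\,v^\top M(\pi)v\}.$$

We claim that $\mathbf E\operatorname{dist}(g,\mathcal C)^2\ge t$. Otherwise there is a measurable $v=v(g)\in\mathcal C$ with $\mathbf E\|v-g\|^2<t$. Let $B=\mathbf Evv^\top$ and $C=\mathbf Evg^\top$. Then $B-CC^\top=\mathbf E(v-Cg)(v-Cg)^\top\succeq0$, so $\operatorname{tr}C\le\operatorname{tr}B^{1/2}$. Hence

$$\|B^{1/2}-I\|_F^2\le\mathbf E\|v-g\|^2<t.$$

But $\operatorname{tr}BM(\mu)>\lambda\operatorname{tr}BM(\pi)$, which contradicts the definition of $\lambda$.

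By Lemma 8, for $d\ge2/\varepsilon$ we have $\Lambda_X(\mu)\le\lambda$ except with probability $2e^{-\varepsilon^2d/100}$. Lemma 1 applied to $\mathcal B_t$ gives $\inf_\mu\varphi_\mu(t)=\varphi(t)$ for $t<D$, and hence for all $t$. Letting $\varphi_\mu(t)$ decrease to $\varphi(t)$ gives the upper bound in (2), with the same failure probability. □

### B.4 Realizing a metric inside the adapter

Fix $\varepsilon\in(0,1/2)$ and $0<\delta\le\varepsilon/4$. In this subsection, the constants $c,C>0$ and all $o(\cdot)$ terms as $d\to\infty$ depend only on $(\varepsilon,\delta)$.

Call $R=\operatorname{diag}(r_i)$ *rounded* if all $r_i>0$, each $r_i$ equals $1$ or differs from it by at least $\delta$, and $\|R-I\|_F^2\le(1-\varepsilon)d$. We first treat bounded entries. Write $x_i$ for the columns of $X$.

**Lemma 9** (Bounded metrics)**.** *Let $R$ be rounded with all $r_i\le1/\delta$. Put $h_i=1-r_i$, $b_i=h_i/r_i$, and $\lambda=d-\sum_ih_i$, and define*

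$$K=\lambda I+\sum_ib_ix_ix_i^\top,\qquad G=K^{-1},\qquad\tau=\operatorname{tr}G^2 .$$

*On an event $\mathcal G$ of probability $1-o(1)$,*

$$0\prec G\preceq (C/d)I,\qquad \operatorname{tr}G=1+o(1),\qquad 1/\tau=d-\|R-I\|_F^2+o(d).$$

*Moreover, uniformly over deterministic vectors $v$,*

$$\mathbf E\Big[\mathbf 1_{\mathcal G}\,\big|\|GXv\|^2/\tau-\|Rv\|^2\big|\Big]\le o(1)\|Rv\|^2. \tag{5}$$

*Proof.* Number the indices with $r_i\ne1$ as $1,\dots,n$. Then $n\le d/\delta^2$, $|h_i|\le1/\delta$, $b_i>-1$, and $|\lambda|\le Cd$. Sums below run over $i\le n$.

**Step 1 (positivity).** Let $\eta=\varepsilon\delta/4$ and $\mathcal C=\{v\in\mathbb R^n:\lambda+\sum b_iv_i^2<\varepsilon\eta d/8\}$. Since $\eta|h_i|\le\varepsilon/4$, we have $1+(1+\eta)b_i=(1+\eta h_i)/r_i>0$. For $v\in\mathcal C$, minimizing coordinate by coordinate gives

$$\begin{aligned}\|v-g\|^2&\ge\|v-g\|^2+(1+\eta)\Big(\lambda+\sum b_iv_i^2-\frac{\varepsilon\eta d}8\Big)\\&\ge(1+\eta)\Big(\lambda+\sum\frac{h_ig_i^2}{1+\eta h_i}-\frac{\varepsilon\eta d}8\Big).\end{aligned}$$

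We also have $\sum h_i^2/(1+\eta h_i)\le(1-3\varepsilon/4)d$. Therefore

$$\mathbf E\operatorname{dist}(g,\mathcal C)^2\ge(1+\eta)\big(1-\eta+5\varepsilon\eta/8\big)d\ge(1+\varepsilon\eta/4)d .$$

Lemma 8 gives $K\succeq(\varepsilon\eta d/8)I$, except with probability $2e^{-cd}$.

For $|J|\le2$, let $K_J=K-\sum_{i\in J}b_ix_ix_i^\top$ and $G_J=K_J^{-1}$. Apply the same argument with $r_i$ replaced by $1$ for $i\in J$. This changes $\lambda$ by $O(1)$. A union bound then gives $0\prec G_J\preceq(C/d)I$ for all such $J$.

**Step 2 (the good event).** For $p=1,2$, the matrix $G^p-G_J^p$ has rank at most four and norm $O(d^{-p})$. So $\operatorname{tr}G_J^p=\operatorname{tr}G^p+O(d^{-p})$. Apply (T4) conditionally on the columns outside $J$. With probability $1-o(1)$, for all $i\ne j$ and all $J\ni i$ with $|J|\le2$,

$$|x_i^\top G_J^px_i-\operatorname{tr}G^p|\le2d^{2/3-p},\qquad|x_i^\top G_{ij}^px_j|\le d^{2/3-p},\qquad\|x_i\|^2\le2d. \tag{6}$$

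Let $\mathcal G$ be the event that (6) and the bounds of Step 1 hold. It depends only on $x_1,\dots,x_n$ and is invariant under changing their signs.

**Step 3 (the two traces).** Work on $\mathcal G$. Put $m=\operatorname{tr}G\le C$ and $q_i=x_i^\top G_ix_i=m+o(1)$. The Sherman–Morrison formula gives

$$Gx_i=\frac{G_ix_i}{1+b_iq_i},\qquad\frac1{1+b_iq_i}=1-b_ix_i^\top Gx_i .$$

Hence $1+b_iq_i\ge c$. This is immediate for $b_i>0$, and it follows from the second identity for $-1<b_i<0$. Next,

$$d=\operatorname{tr}KG=\lambda m+\sum\frac{b_iq_i}{1+b_iq_i}. \tag{7}$$

Terms with $h_i<0$ are negative. At most $(1-\varepsilon/2)d$ terms have $h_i\ge1-\varepsilon/4$, and each of these is at most $1$. Every other term is at most $4q_i/\varepsilon$. Thus $\varepsilon d/2\le Cd(m+o(1))$, so $m\ge c$. It follows that $c/d\le\tau\le C/d$, and that $1+b_iq_i=(1+o(1))(1+b_im)$ uniformly in $i$.

The numbers $\beta_i=b_im/(1+b_im)$ are therefore bounded. Equation (7) and the identity $m=\operatorname{tr}KG^2$ become

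$$d=\lambda m+\sum\beta_i+o(d),\qquad m^2/\tau=\lambda m+\sum\beta_i(1-\beta_i)+o(d).$$

Subtracting gives

$$m^2/\tau=d-\sum\beta_i^2+o(d). \tag{8}$$

Since $m^2/\tau\ge cd$, we have $\sum\beta_i^2\le d$ for large $d$. The identity $\beta_i-mh_i=-(m-1)h_i\beta_i$ turns the first equation into

$$(m-1)\Big(d-\sum h_i\beta_i\Big)=o(d).$$

By Cauchy–Schwarz, $\sum h_i\beta_i\le\sqrt{1-\varepsilon}\,d$. Hence $m=1+o(1)$ and $\beta_i=h_i+o(1)$. Equation (8) now gives the claim for $\tau$.

**Step 4 (norms).** We have

$$\frac{Gx_i}{r_i}=\frac{G_ix_i}{1+h_i(q_i-1)},\qquad G_ix_i=G_{ij}x_i-\frac{h_j\,x_j^\top G_{ij}x_i}{1+h_j(x_j^\top G_{ij}x_j-1)}\,G_{ij}x_j .$$

By (6), the vectors $f_i=Gx_i/(r_i\sqrt\tau)$ satisfy $\max_{i,j}|\langle f_i,f_j\rangle-\mathbf 1_{i=j}|=o(1)$ on $\mathcal G$.

Write $v=v'+v''$, where $v'$ is supported on $\{1,\dots,n\}$ and $v''$ on its complement. Then

$$\|GXv'\|^2/\tau=\sum_{i,j}r_iv_i\,r_jv_j\langle f_i,f_j\rangle .$$

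The diagonal part equals $(1+o(1))\|Rv'\|^2$. Changing the sign of $x_i$ preserves $G$ and $\mathcal G$ and changes the sign of $f_i$. So the terms for distinct unordered pairs are orthogonal in $L^2(\mathcal G)$. The off-diagonal part therefore has second moment $o(1)\|Rv'\|^4$. This proves (5) for $v'$.

Finally, $Xv''=\|v''\|g$ with $g$ independent of $x_1,\dots,x_n$. Given these columns, $\|GXv\|^2/\tau$ has mean $\|GXv'\|^2/\tau+\|v''\|^2$. Its variance is at most

$$(C/d)\big(\|v''\|^4+\|v''\|^2\|GXv'\|^2/\tau\big).$$

This proves (5) for $v$. □

Large entries of $R$ need a second construction. It introduces noise that need not average out, and this noise is the source of $c_\star$.

**Lemma 10** (General metrics)**.** *Let $R$ be rounded, let $\mu$ be an oblivious behavior, and let $\alpha\in[0,1]$. With probability at least $1-8\delta-o(1)$, there is a matrix $T$ such that:*

1. *$N(\|TXz\|)\le(1+2\sqrt\delta)N(\|Rz\|)$ for $N\in\{N_\pi,N_\mu\}$.*
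2. *If $\alpha=1$, then $N_\mu(\|TXz\|)\ge(1-2\sqrt\delta)N_\mu(\|Rz\|)$.*
3. *$N_\star(\|TXz\|)\ge fN_\star(\|Rz\|)-2\sqrt\delta\,N_\mu(\|Rz\|)$, where $f=\min_uF(\alpha,u)$. If $\alpha=1$, this also holds with $f=\big(1-2\|R\|_{\rm op}^2/(\varepsilon d)\big)_+^{1/2}$.*

*Proof.* **Step 1 (splitting).** Let block 1 contain the indices with $r_i\le1/\delta$, and let block 2 contain the rest. Split $R$, $X$ and $z$ accordingly. Put $\kappa=\|R_2\|_F^2$. In block 2 we have $r_i-1\ge(1-\delta)r_i$, so

$$\|R_1-I\|_F^2+\kappa\le(1-\delta)^{-2}(1-\varepsilon)d\le(1-\varepsilon/2)d.$$

Apply Lemma 9 to $(R_1,X_1)$. On $\mathcal G$, for large $d$, we have $\kappa\tau\le1$ and $\tau\le2/(\varepsilon d)$. Define the following functions of $(s,a)$:

$$y=GX_1z_1,\qquad\xi=\|y\|/\sqrt\tau,\qquad\zeta=\|R_2z_2\|,\qquad\ell=\sqrt{\xi^2+\zeta^2}.$$

Note that $(\ell-\|Rz\|)^2\le|\ell^2-\|Rz\|^2|$. By (5), Fubini's theorem and Markov's inequality, with probability $1-o(1)$,

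$$N(\ell-\|Rz\|)=o(1)\,N(\|Rz\|)\qquad\text{for }N\in\{N_\pi,N_\mu\}. \tag{9}$$

Condition on an $X_1$ satisfying $\mathcal G$ and (9). Write $\mathbf E_2$ for expectation over $X_2$.

**Step 2 (construction).** Let $Y_\pi=\mathbb E[yy^\top]$, $Y_\mu=\mathbb E[yy^\top/w]$, and $k=\lfloor\sqrt d\rfloor$. Let $P$ project onto the orthogonal complement of the top $k$ eigenvectors of both matrices. Then

$$\|PYP\|_{\rm op}\le\operatorname{tr}Y/k\quad\text{for }Y\in\{Y_\pi,Y_\mu\},\qquad\operatorname{tr}PG=1+o(1). \tag{10}$$

Set $S=(\tau^{-1}I-\alpha\kappa P)^{1/2}$, which exists because $\kappa\tau\le1$. Define

$$T=\begin{pmatrix}SG\\ \sqrt\alpha\,R_2X_2^\top PG\end{pmatrix},\qquad\Phi=\begin{pmatrix}Sy\\ \sqrt\alpha\,R_2(z_2+X_2^\top Py)\end{pmatrix}.$$

The two blocks of $TXz-\Phi$ are $SGX_2z_2$ and $\sqrt\alpha R_2(X_2^\top PGX_2-I)z_2$. The first has second moment $\|SG\|_F^2\|z_2\|^2\le\|z_2\|^2$. The vector $X_2^\top PGX_2z_2$ has mean $(\operatorname{tr}PG)z_2$. Each of its coordinates has variance at most $2\|PG\|_F^2\|z_2\|^2\le2\tau\|z_2\|^2$. Since $\|z_2\|\le\delta\zeta$,

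$$\mathbf E_2\|TXz-\Phi\|^2\le(1+2\kappa\tau)\|z_2\|^2+o(1)\zeta^2\le4\delta^2\|Rz\|^2 .$$

By Markov's inequality, with probability at least $1-8\delta$,

$$N(\|TXz-\Phi\|)\le\sqrt\delta\,N(\|Rz\|)\qquad\text{for }N\in\{N_\pi,N_\mu\}. \tag{11}$$

**Step 3 (pointwise moments).** Fix $(s,a)$. For $j$ in block 2, let $\sigma_j=r_j\|Py\|$ and $m_j=(R_2z_2)_j$. Put $\sigma_0^2=\xi^2-\sum_j\sigma_j^2\ge0$. With independent standard normals $g_j$, the variable $\|\Phi\|^2$ has the law of

$$(1-\alpha)\xi^2+\alpha\sigma_0^2+\alpha\sum_j(m_j+\sigma_jg_j)^2 .$$

Thus

$$\mathbf E_2\|\Phi\|^2=\xi^2+\alpha\zeta^2\le\ell^2,\quad\text{with equality if }\alpha=1. \tag{12}$$

For $t>0$ we have $\mathbf Ee^{-t(m+\sigma g)^2}=(1+2t\sigma^2)^{-1/2}\exp\big(-tm^2/(1+2t\sigma^2)\big)$. We also have $\sigma_j\le\xi$ and $e^{2t\sigma_0^2}\prod_j(1+2t\sigma_j^2)\ge1+2t\xi^2$. Applying these facts at $\alpha t$ gives

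$$\mathbf E_2e^{-t\|\Phi\|^2}\le\mathbf E\exp\big(-t[(1-\alpha)\xi^2+\alpha(\zeta+\xi g)^2]\big).$$

The function $\sqrt x$ is a positive multiple of $\int_0^\infty(1-e^{-tx})t^{-3/2}\,dt$. Hence $\mathbf E_2\|\Phi\|\ge F(\alpha,\zeta^2/\ell^2)\,\ell$ whenever $\ell>0$.

For $\alpha=1$, (T3) also gives $\operatorname{Var}\|\Phi\|\le\|R\|_{\rm op}^2\|y\|^2\le\tau\|R\|_{\rm op}^2\ell^2$. Together with (12), this shows that for either choice of $f$,

$$\mathbf E_2\|\Phi\|\ge f\ell. \tag{13}$$

**Step 4 (concentration of the averages).** Changing $X_2$ by $H$ changes $N_\mu(\|\Phi\|)$ by at most $N_\mu(\|R_2H^\top Py\|)$. By (10), the square of this quantity is at most

$$\kappa\|H\|_F^2\operatorname{tr}Y_\mu/k\le\|H\|_F^2\,N_\mu(\ell)^2/k .$$

By (T3), $N_\mu(\|\Phi\|)$ has conditional variance at most $N_\mu(\ell)^2/k$. The same bound holds for $N_\star(\|\Phi\|)$, since $N_\star\le N_\mu$. Likewise $N_\pi(\|\Phi\|)$ has variance at most $N_\pi(\ell)^2/k$.

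Chebyshev's inequality and (12) now give $N(\|\Phi\|)\le(1+o(1))N(\ell)$ for $N\in\{N_\pi,N_\mu\}$, with probability $1-o(1)$. They give the matching lower bound when $\alpha=1$. By convexity of $N_\star$ and (13),

$$\mathbf E_2N_\star(\|\Phi\|)\ge N_\star(\mathbf E_2\|\Phi\|)\ge fN_\star(\ell).$$

Hence $N_\star(\|\Phi\|)\ge fN_\star(\ell)-o(1)N_\mu(\ell)$ with probability $1-o(1)$. Combining these bounds with (9), (11) and $N_\star\le N_\mu$ proves all three claims. □

### B.5 Lower bounds and sharpness

*Proof of the lower bounds in Theorems 3 and 5.* Let $R\ne0$ satisfy $\|R-I\|_F^2\le(1-\varepsilon)d$.

**Step 1 (rounding).** By Appendix B.1 and rotation invariance of $X$, we may take $R$ diagonal and nonnegative. An arbitrarily small move toward $I$ makes it positive, and the ratios are continuous in $R$. Now replace each entry within $\delta$ of $1$ by $1$. The result is rounded, and its operator norm is at most $\max\{1,\|R\|_{\rm op}\}$. This last operation changes $\|Rz\|$ pointwise by a factor $1+O(\delta)$, and hence changes every ratio by such a factor. All $O(\cdot)$ constants in this proof are absolute.

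**Step 2 (oblivious behavior).** Apply claims 1 and 2 of Lemma 10 with $\alpha=1$:

$$\Lambda_X(\mu)\ge\frac{N_\mu(\|TXz\|)^2}{N_\pi(\|TXz\|)^2}\ge\big(1-O(\sqrt\delta)\big)\frac{N_\mu(\|Rz\|)^2}{N_\pi(\|Rz\|)^2}.$$

Take $R$ attaining $\varphi_\mu((1-\varepsilon)d)$. Choose $\delta$ small in terms of $\varepsilon$, and then $d$ large. This proves (1).

**Step 3 (adapter-aware behavior).** For the rounded $R$, choose an auxiliary oblivious $\mu$ with $N_\mu(\|Rz\|)\le2N_\star(\|Rz\|)$. Claims 1 and 3 of Lemma 10 give

$$\Lambda_X^\star\ge\rho(TX)\ge\big(f^2-O(\sqrt\delta)\big)\rho(R).$$

The first inequality covers all behaviors at once, including those that depend on $X$. For (2), take $\alpha$ attaining $c_\star$ and $R$ attaining $\varphi((1-\varepsilon)d)$. For (3), take $\alpha=1$ and the second value of $f$. Choose $\delta$ and $d$ as before. □

*Proof of Proposition 6.* The function $F$ is continuous, and it is concave in $\alpha$. By (T1), there is a probability measure $\nu$ on $[0,1]$ with $\int F(\alpha,u)\,\nu(du)\le\sqrt{c_\star}$ for all $\alpha$. It is not concentrated at $0$, because $F(0,0)=1$.

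**Step 1 (the instance).** Let $n=d^2$. Draw independently $u\sim\nu$, a uniform sign $\sigma$, and $\omega\sim\mathcal N(0,I_n/n)$. Define a vector in $\mathbb R\times\mathbb R^n$ by

$$z=\begin{cases}\big(\sigma\sqrt{u/d},\ \sqrt{1-u}\,\omega\big)&\text{with probability }1-1/d,\\ \big(0,\ d^{3/4}\omega\big)&\text{with probability }1/d.\end{cases}$$

Let $\pi$ be the law of this centered vector. It is realized by the bandit with $Q\equiv1$ and $\pi_\theta(da)\propto e^{\theta^\top a}\pi(da)$ at $\theta_0=0$.

For $R=\operatorname{diag}(\sqrt{(1-\varepsilon)d},1,\dots,1)$ we have $N_\star(\|Rz\|)^2\ge1-\varepsilon-o(1)$ and $N_\pi(\|Rz\|)^2\le\sqrt d+1$. Hence

$$\varphi((1-\varepsilon)d)\ge(1-\varepsilon-o(1))/\sqrt d .$$

**Step 2 (all metrics on the adapter).** Write $X=(x_0,X')$ and $\Sigma=X'X'^\top/n$. With probability tending to one, $\|\Sigma-I\|_{\rm op}=o(1)$ and $\|x_0\|^2=(1+o(1))d$. Multiplying $X$ on the left by $\Sigma^{-1/2}$ leaves $\Lambda_X^\star$ unchanged. After this multiplication, $X'\omega$ is a standard Gaussian vector $g$, and $x_0/\sqrt d=(1+o(1))e$ for a unit vector $e$.

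Take any $T$ with $\|T\|_F=1$, and put $\alpha=\|Te\|^2\in[0,1]$. The rare branch gives $N_\pi(\|TXz\|)^2\ge\sqrt d$. Conditionally on $u$, $\sigma$ and $e^\top g$, the mean of $\|T(\sigma\sqrt u\,e+\sqrt{1-u}\,g)\|^2$ is

$$\alpha\big(\sigma\sqrt u+\sqrt{1-u}\,e^\top g\big)^2+(1-\alpha)(1-u).$$

By Jensen's inequality, uniformly in $T$,

$$N_\star(\|TXz\|)\le\int F(\alpha,u)\,\nu(du)+o(1)+d^{-1/4}\le\sqrt{c_\star}+o(1).$$

Lemma 1 applied to $Xz$ gives $\Lambda_X^\star\le(c_\star+o(1))/\sqrt d$. Comparing with Step 1 proves the claim. □

*Proof of Corollary 7.* Average $B\in\mathcal B_t$ over all permutations and sign changes of the $n$ blocks. The average has the form $I_n\otimes B_0$, and it stays in $\mathcal B_t$ by convexity. Averaging preserves $N_\pi(\|B^{1/2}z\|)^2$. It cannot decrease $N_\star(\|B^{1/2}z\|)^2$, which is invariant under these symmetries and is an infimum of linear functions of $B$.

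Hence $\varphi(t)=\varphi_0(t/n)$, with a maximizer $R=I_n\otimes R_0$ satisfying $\|R\|_{\rm op}\le1+\sqrt{t/n}$. This norm stays bounded when $t=O(n)$. Apply (3) and the upper bound in (2). Letting $n\to\infty$ and then $\varepsilon\to0$, the claim follows from continuity of $\varphi_0$. □
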